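\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\lie}{\mathfrak{g}}
\newcommand{\td}{\operatorname{td}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Black box lower bounds for the Lie algebra and the essential variables of a polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm of Kayal computes the Lie algebra of a homogeneous polynomial of degree $d$ in $n$ variables from $O(dn^3)$ calls to a black box. Koiran and Ressayre, who use it as the first step of a factorization algorithm, asked whether it can be improved.

We show that for $d\geq 3$ this number of calls is optimal up to a factor $O(\log n)$, and up to a constant factor if moreover $d\geq n^{\epsilon}$ for a fixed $\epsilon>0$. The lower bound applies to adaptive randomized algorithms that return an exact basis. Over $\rr$ or $\cc$ they may apply arbitrary Borel functions to the answers. Over $\qq$ they may use arithmetic operations and comparisons.

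In the latter model, for large $n$ and $d\geq n^{\epsilon}$, we also show that $\Theta(dn^2)$ calls are necessary and sufficient to decide whether a polynomial has fewer than $n$ essential variables.
\end{abstract}

\section{Introduction}

The main result of this paper is a lower bound for the following problem. A homogeneous polynomial $f(x_1,\ldots,x_n)$ of degree $d$ is given by a black box which evaluates it at points of our choice. We want a basis of its Lie algebra $\lie_f$, the space of matrices $(a_{ij})$ such that
\begin{equation}\label{liedef}
\sum_{i,j} a_{ij}\,x_j\frac{\partial f}{\partial x_i}=0 .
\end{equation}
Kayal's algorithm~\cite{kayal12} evaluates the gradient of $f$ at $n^2$ random points and solves the resulting linear system. Each partial derivative is found by interpolation on a line, for a total of $O(dn^3)$ calls~\cite[Appendix~A.1]{KR}.

This looks wasteful. The system has only $n^2$ unknowns, but each equation costs about $dn$ calls. Nothing is shared between two gradients, and the early answers play no role in the choice of the later queries. We show that one nevertheless needs
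\[
\Omega(dn^3)\ \text{ calls if } d\geq \max(3,n^{\epsilon}),
\qquad
\Omega\Bigl(n^3+\frac{dn^3}{\log n}\Bigr)\ \text{ calls for all } d\geq 3 .
\]
This is Theorem~\ref{main}. It holds for exact computation in either of the two models of Section~\ref{models}. Here and below $\epsilon>0$ is fixed, and constants may depend on it when it appears in the hypothesis. For $d\geq n^\epsilon$ the bound contains the \emph{product} of $d$ and $n^3$, although the output is a function of only $n^3$ numbers.

\subsection{Connection with factorization}

Koiran and Ressayre~\cite{KR} factor a polynomial into powers of $n$ independent linear forms by computing its Lie algebra and diagonalizing it. They single out the first step as particularly expensive, and they leave the improvement of Kayal's algorithm or of its analysis as an open problem~\cite[Section~1.5]{KR}. The same step is used in equivalence tests for the determinant and the permanent~\cite{kayal12}, iterated matrix multiplication~\cite{KNST} and the Hamiltonian cycle polynomial~\cite{dewan}.

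In this factorization problem $d\geq n$, so our result gives a negative answer for the number of calls. With any general purpose routine for its first step, the Lie-theoretic algorithm makes $\Omega(dn^3)$ calls in the worst case, whereas the hyperplane algorithm of~\cite{KR} makes $O(dn+n^3)$. Our hard polynomials are not products of linear forms, so the bound does not cover a routine which is allowed to give up on inputs that do not factor.

The analysis in~\cite{KR} also gives $O(n^{2\gamma}+dn^3)$ arithmetic operations for any $\gamma$ larger than the exponent of matrix multiplication. If a call counts as an operation, this is optimal for computing $\lie_f$ when $d\geq n^2$. We do not know whether the term $n^{2\gamma}$ can be reduced.

\subsection{Application to essential variables}

A polynomial has fewer than $n$ \emph{essential variables} if its derivative in some nonzero direction vanishes identically. This can be decided from $n$ gradients, hence with $O(dn^2)$ calls~\cite{kayal11,kayal12}. The elimination of such directions is a preprocessing step in~\cite[Section~4.2]{KR}.

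For large $n$ and $d\geq n^{\epsilon}$ we prove a matching $\Omega(dn^2)$ lower bound for algebraic algorithms (Theorem~\ref{decision}), although the output is now a single bit. The same lower bound holds for deciding whether $\lie_f=0$. For that last problem a gap of a factor $n$ remains.

\subsection{Comparison with previous work}

It is known that a deterministic computation of $\lie_f$ requires a derandomization of polynomial identity testing~\cite{grochow,KS}. This says nothing about randomized algorithms, for which identity testing takes one call. We are not aware of an earlier lower bound for the randomized computation of $\lie_f$, nor of a better upper bound than Kayal's. The recent algorithm of Biaggi et al.~\cite{BDGMM} for the symmetries of a parametrized variety also samples $n^2$ tangent spaces.

Lower bounds are known for evaluating \emph{prescribed} linear functionals of $f$. Spiizer~\cite{spiizer} shows that extracting the homogeneous components takes $d+1$ calls. The number of fixed evaluations needed to span a given space of functionals is a simultaneous Waring rank~\cite{CV}. Such results do not suffice here, since an algorithm for $\lie_f$ need not evaluate any particular derivative. It can also use the symmetries that it has already found to obtain new values of $f$ for free.

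Our hard polynomials are homogenizations of $F(y+Q(w))$, where $F$ is a generic polynomial of degree about $d/2$ and $Q$ is a generic quadratic map. The Lie algebra determines the $\Theta(n^3)$ coefficients of $Q$. The main point is that the unknown polynomial $F$ hides these coefficients: for $d\geq n^\epsilon$, it takes on average $\Omega(d)$ calls to learn one of them. Functions of this kind, with a linear inner map, are called multi-ridge functions in approximation theory, where they are recovered approximately by finite differences~\cite{TC}.

Several ingredients of the proof are classical. The symmetries that we use are the translations along the graph of a quadratic map, familiar from the study of additive group actions~\cite{FH}. Lower bounds by transcendence degree go back to Motzkin and Belaga, see~\cite[Chapter~5]{BCS}. Inverting a generic projection by differentiating with respect to its coefficients is an idea of Kronecker, see~\cite{GLS}. The use of a derivative of a vanishing polynomial of least degree is borrowed from the solutions of the joints problem~\cite{KSS,quilodran}.

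\subsection{On the model of computation}\label{models}

We count only the calls to the black box, in the worst case. Algorithms may depend arbitrarily on $n$ and $d$.
\begin{itemize}
\item[(i)] A \emph{Borel algorithm} works over $K=\rr$ or $K=\cc$. Each query point, and the output, is a Borel function of a random seed and of the previous answers.
\item[(ii)] An \emph{algebraic algorithm} chooses at random one of finitely many finite computation trees. These trees use rational constants, arithmetic operations, sign tests and calls, and they test each divisor before dividing. The algorithm needs to work only on inputs with rational coefficients.
\end{itemize}
In both cases the output must be correct with probability at least $2/3$. An algebraic algorithm can be run on real inputs, and is then a Borel algorithm. Lower bounds in model (ii) apply in particular to algorithms which, like Kayal's, work over any field of characteristic $0$ with arithmetic operations and equality tests.

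Over $\qq$ some restriction on the operations is needed. If $f$ has integer coefficients of known size, they can all be read from the digits of one huge value of $f$. We make no claim about bit complexity or about approximate computation.

\subsection{Organization of the paper}

Section~\ref{background} collects the facts that we need on transcendence degree and Hilbert functions. In Section~\ref{projections} we prove a decomposition result for finite sets of points. We use it in Section~\ref{hidden} to obtain a lower bound for an auxiliary problem, which is reduced to the computation of Lie algebras in Section~\ref{liesection}. The decision problems are treated in Section~\ref{decisionsection}. The appendix contains the measure-theoretic argument needed for Borel algorithms.

\section{Background}\label{background}

\subsection{Background on transcendence degree}

For finite tuples $\alpha,\beta$ of complex numbers, $\td(\alpha\mid\beta)$ denotes the transcendence degree of $\qq(\alpha,\beta)$ over $\qq(\beta)$. We write $\td(\alpha)$ if $\beta$ is empty. In this notation a matrix, a polynomial or a linear functional stands for the tuple of its coefficients. We use the following standard facts~\cite[Chapter~VIII]{lang}.
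\begin{itemize}
\item[(T1)] We have $\td(\alpha,\beta\mid\gamma)=\td(\beta\mid\gamma)+\td(\alpha\mid\beta,\gamma)$. Enlarging $\gamma$ cannot increase $\td(\alpha\mid\gamma)$. It leaves it unchanged if the new entries are algebraically independent over $\qq(\alpha,\gamma)$.
\item[(T2)] If $\alpha\in\cc^M$ satisfies a system of affine equations of rank $r$ with coefficients in $\qq(\beta)$, then $\td(\alpha\mid\beta)\leq M-r$.
\item[(T3)] As $D$ ranges over the derivations of the field $\cc$ such that $D\beta=0$, the tuple $D\alpha$ ranges over a complex vector space of dimension $\td(\alpha\mid\beta)$.
\end{itemize}
If $G$ is a polynomial, $G^D$ is obtained by applying $D$ to its coefficients. At any point $z$,
\begin{equation}\label{chain}
D\bigl(G(z)\bigr)=G^D(z)+\sum_j \partial_jG(z)\,Dz_j .
\end{equation}

\subsection{Tame runs}

Our inputs come in families $p\mapsto\Phi(\omega,p)$, where $\Phi$ is a polynomial with rational coefficients and $\omega\in K^M$ is a tuple of parameters. A \emph{run} with $q$ calls consists of queries $p_1,\ldots,p_q$, answers $a_t=\Phi(\omega,p_t)$, and an output which we denote by $p_{q+1}$. Let $\tau_t=(p_1,a_1,\ldots,p_t,a_t)$. The run is \emph{tame} if the entries of $\omega$ are algebraically independent and
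\begin{equation}\label{tame}
\td(\omega\mid\tau_{t-1},p_t)=\td(\omega\mid\tau_{t-1})\qquad(1\leq t\leq q+1).
\end{equation}
Thus the mere choice of a query or of an output reveals nothing about $\omega$. Condition~(\ref{tame}) is obvious for algebraic algorithms. The general case is proved in the appendix.

\begin{lemma}\label{astame}
The run of a deterministic Borel algorithm is tame for almost every $\omega\in K^M$.
\end{lemma}

For search problems it is therefore enough to consider tame runs.

\begin{lemma}\label{transfer}
Let $\Theta$ be a fixed subtuple of $\omega$. Assume that no tame run with at most $q$ calls outputs $\Theta$. Then a Borel algorithm with at most $q$ calls outputs $\Theta$ with probability $0$ for almost every $\omega$. An algebraic algorithm with at most $q$ calls outputs $\Theta$ with probability $0$ for a dense set of $\omega\in\qq^M$.
\end{lemma}
\begin{proof}
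The first claim follows from Lemma~\ref{astame} and Fubini's theorem. For an algebraic algorithm, it shows that almost every $\omega\in\rr^M$ has algebraically independent entries and makes all the trees fail. Each quantity computed on the paths followed by such an $\omega$ is a rational function of the parameters with rational coefficients. It is either identically zero or nonzero at $\omega$. Hence all points close to $\omega$ follow the same paths, and the outputs remain wrong by continuity.
\end{proof}

The next lemma counts the answers that are new to an observer who holds some side information $(\Lambda,\xi)$.

\begin{lemma}\label{count}
Consider a tame run. Let $\Lambda$ be algebraically independent over $\qq(\omega,\tau_q,p_{q+1})$, and let $\xi$ be a tuple of elements of $\qq(\Lambda,\omega)$. The number of indices $t\leq q$ such that $a_t$ is transcendental over $\qq(\Lambda,\xi,\tau_{t-1},p_t)$ is at least
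\[
\td(\omega\mid\Lambda,\xi)-\td(\omega\mid\tau_q,p_{q+1}).
\]
In particular, a tame run which outputs $r$ distinct entries of $\omega$ makes at least $r$ calls.
\end{lemma}
\begin{proof}
By (T1),
\[
\td(\omega\mid\Lambda,\tau_{t-1})=\td(\xi\mid\Lambda,\tau_{t-1})+\td(\omega\mid\Lambda,\xi,\tau_{t-1}).
\]
Adjoining $p_t$ to the conditions does not change the left side, by (T1) and~(\ref{tame}). It cannot increase either term on the right, so it changes neither. Since $a_t\in\qq(\omega,p_t)$, we obtain
\[
\td(\omega\mid\Lambda,\xi,\tau_{t-1})-\td(\omega\mid\Lambda,\xi,\tau_t)=\td(a_t\mid\Lambda,\xi,\tau_{t-1},p_t).
\]
Sum over $t$ and use $\td(\omega\mid\Lambda,\xi,\tau_q)\leq\td(\omega\mid\tau_q)=\td(\omega\mid\tau_q,p_{q+1})$. For the last claim take $\Lambda$ and $\xi$ empty.
\end{proof}

\subsection{Background on Hilbert functions}

Let $P_j$ be the space of complex polynomials of degree at most $j$ in $z_1,\ldots,z_m$. For a finite set $Y$ in an affine space, $h_Y(j)$ is the dimension of the space of functions on $Y$ given by polynomials of degree at most $j$. Equivalently, it is the rank of the evaluations at the points of $Y$, viewed as linear functionals on these polynomials. It is also the Hilbert function of the homogeneous coordinate ring of $Y$.

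We use Macaulay's theorem~\cite{macaulay} in the following form, see also~\cite[Section~4.2]{BH}. Let $J$ be a homogeneous ideal of a polynomial ring $S$, and let $M_j$ consist of the $\dim(S/J)_j$ lexicographically smallest monomials of degree $j$. Then every divisor of degree $j-1$ of a monomial of $M_j$ belongs to $M_{j-1}$.

\begin{lemma}\label{growth}
Let $j,u\geq1$. If $h_Y(j)\leq\binom{j+u}{u}$ then
\[
h_Y(j)-h_Y(j-1)\leq\frac{u}{j+u}\,h_Y(j).
\]
\end{lemma}
\begin{proof}
By hypothesis, the monomials of $M_j$ involve only the last $u+1$ variables. For $\mu\in M_j$ and a variable $x$ dividing $\mu$, give to the pair $(\mu,\mu/x)$ the weight $\deg_x\mu$. Each $\mu\in M_j$ carries total weight $j$. Each $\nu\in M_{j-1}$ carries total weight at most $(j-1)+(u+1)$. Hence $j|M_j|\leq(j+u)|M_{j-1}|$.
\end{proof}

In the rest of the paper $m\geq2$ and $e\geq1$ are integers, $b=\lfloor m/2\rfloor$, and $u$ is the least positive integer such that
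\begin{equation}\label{udef}
\binom{e+u}{u}\geq em^3 .
\end{equation}

\begin{lemma}\label{usize}
Let $u_0=1+\lceil3\log_2m\rceil$. If $e\geq u_0$ then $u\leq u_0$. If $e\geq m^{\epsilon}$ and $m$ is large enough in terms of $\epsilon$, then $u\leq1+\lceil6/\epsilon\rceil$.
\end{lemma}
\begin{proof}
We have $\binom{e+k}{k}=\prod_{i=1}^k(1+e/i)\geq e(1+e/k)^{k-1}$. For $k=u_0\leq e$ we have $1+e/k\geq2$. For $k=1+\lceil6/\epsilon\rceil$, $e\geq m^\epsilon$ and large $m$ we have $1+e/k\geq m^{\epsilon/2}$.
\end{proof}

\section{Generic projections of finite sets}\label{projections}

In this section we split a finite set into pieces on which a generic projection has an inverse of bounded degree. We first need a supply of cubic equations. They may not exist for the whole set, whose size can be arbitrarily large compared to $m$.

Call a point $y$ of a finite set $Y$ \emph{isolated} if some polynomial of degree at most $e$ vanishes on $Y\setminus\{y\}$ but not at $y$.

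\begin{lemma}\label{isolated}
Let $e\geq4$, and let $Y'$ be the set of points of $Y$ which are not isolated. Then $h_{Y'}(3)\leq8|Y|/e$.
\end{lemma}
\begin{proof}
In this proof, independence and span refer to the evaluation functionals on polynomials of degree at most $3$. Let $c=\lfloor(e+1)/4\rfloor\geq e/8$. For $i=1,\ldots,c$ let $B_i$ be a maximal independent subset of $Y\setminus(B_1\cup\cdots\cup B_{i-1})$. The sizes of the $B_i$ are nonincreasing, so $|B_c|\leq|Y|/c$. It suffices to show that a point $y\in Y$ outside the span of $B_c$ is isolated.

There is a polynomial of degree at most $3$ which vanishes on $B_c$, hence on $Y\setminus(B_1\cup\cdots\cup B_{c-1})$, but not at $y$. For each $i<c$ there is also a polynomial of degree at most $4$ which vanishes on $B_i\setminus\{y\}$ but not at $y$. This is clear if $y$ is outside the span of $B_i\setminus\{y\}$. Otherwise $y\notin B_i$, and we pick a point $y'\in B_i$ with a nonzero coefficient in the unique expression of $y$ in terms of $B_i$. Some polynomial of degree at most $3$ vanishes on $B_i\setminus\{y'\}$ but not at $y$. We multiply it by an affine function which vanishes at $y'$ but not at $y$.

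The product of these $c$ polynomials has degree at most $4c-1\leq e$ and isolates $y$.
\end{proof}

Let $Z\subseteq\cc^m$ be finite. A $b\times m$ matrix $\Lambda$ is \emph{generic for $Z$} if its entries are algebraically independent over the field generated by the coordinates of the points of $Z$. Such a matrix is injective on $Z$. A subset $Y\subseteq Z$ is a \emph{sheet} if there are polynomials in $b$ variables, $r_0$ of degree at most $2$ and $r_1,\ldots,r_m$ of degree at most $3$, such that
\begin{equation}\label{sheet}
r_0(\Lambda z)\neq0\quad\text{and}\quad r_0(\Lambda z)\,z_j=r_j(\Lambda z)\qquad(z\in Y,\ 1\leq j\leq m).
\end{equation}
A single point is always a sheet. The content of the next result is that sheets can be chosen so that their Hilbert functions almost add up.

\begin{proposition}\label{decomp}
Assume that $e\geq400u$, that $|Z|\leq em^3/400$, and that $\Lambda$ is generic for $Z$. There is a partition of $Z$ into sheets $Y_1,\ldots,Y_\ell$ such that
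\begin{align}
\sum_i h_{Y_i}(e+2)&\leq h_Z(e)+4u|Z|/e,\label{up}\\
\sum_i h_{\Lambda Y_i}(e+2)&\leq h_{\Lambda Z}(e)+4u|Z|/e.\label{down}
\end{align}
\end{proposition}
\begin{proof}
Each point $z$ such that $\Lambda z$ is isolated in $\Lambda Z$ will form a sheet on its own. It contributes exactly $1$ to both sums, to $h_Z(e)$ and to $h_{\Lambda Z}(e)$. It remains to prove the two inequalities for the set $Z'$ of the other points. By Lemma~\ref{isolated},
\[
h_{\Lambda Z'}(3)\leq\frac{m^3}{50}<\frac{(b+1)^3}{6}\leq\binom{b+3}{3}.
\]

Let $Y$ be any nonempty subset of $Z'$. Choose a nonzero polynomial $g$ of least degree which vanishes on $\Lambda Y$. By the above inequality $1\leq\deg g\leq3$. Let $r_0=\partial_kg$ be a nonzero partial derivative of $g$. By minimality, the set
\[
Y^+=\{z\in Y:\ r_0(\Lambda z)\neq0\}
\]
is not empty. For each $j$, let $D_j$ be a derivation which maps $\Lambda_{kj}$ to $1$ and kills the other entries of $\Lambda$ and the coordinates of the points of $Z$. Applying $D_j$ to the equation $g(\Lambda z)=0$ gives, by~(\ref{chain}),
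\[
g^{D_j}(\Lambda z)+r_0(\Lambda z)\,z_j=0\qquad(z\in Y).
\]
Thus $Y^+$ is a sheet, with $r_j=-g^{D_j}$. The multiples of $r_0(\Lambda z)$ vanish on $Y\setminus Y^+$, and $r_0(\Lambda z)$ has no zero on $Y^+$. Therefore
\[
h_Y(e)\geq h_{Y\setminus Y^+}(e)+h_{Y^+}(e-2).
\]
Start from $Y=Z'$, remove $Y^+$, and repeat until no point is left. This partitions $Z'$ into sheets $Y_i$ with $h_{Z'}(e)\geq\sum_ih_{Y_i}(e-2)$.

By~(\ref{udef}) and $u\leq e$ we have $|Y_i|\leq\frac12\binom{e+u}{u}\leq\binom{e-1+u}{u}$. Lemma~\ref{growth} therefore applies for $j=e-1,e,e+1,e+2$ and gives
\[
h_{Y_i}(e+2)-h_{Y_i}(e-2)\leq4u|Y_i|/e .
\]
This proves~(\ref{up}). The same estimates hold when all sets are replaced by their images under $\Lambda$, and this proves~(\ref{down}).
\end{proof}

\section{Recovering a hidden matrix}\label{hidden}

Let $F$ be a polynomial of degree at most $e$ in $m$ variables, and let $\Theta$ be an $m\times N$ matrix. Both are unknown, so that $\omega=(F,\Theta)$. We are given a black box for
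\begin{equation}\label{ridge}
\varphi(y,v)=F(y+\Theta v),\qquad y\in K^m,\ v\in K^N,
\end{equation}
and we must output $\Theta$. We are not asked to find $F$.

\begin{theorem}\label{hiddenth}
Assume that $1\leq N\leq m^2$. A tame run which outputs $\Theta$ makes at least $emN/(400u)$ calls.
\end{theorem}
\begin{proof}
Suppose that it makes $q<emN/(400u)$ calls. Since $q\geq mN$ by Lemma~\ref{count}, we have $e\geq400u$. Write $p_t=(y^{(t)},v^{(t)})$ and $z^{(t)}=y^{(t)}+\Theta v^{(t)}$, so that $a_t=F(z^{(t)})$.

Choose a $b\times m$ matrix $\Lambda$ with entries algebraically independent over $\qq(\omega,\tau_q)$. We look at the run from the point of view of an observer who knows $\Lambda$ and $\Lambda\Theta$. Let $I$ be the set of indices $t$ such that $a_t$ is transcendental over
\[
L_t=\qq(\Lambda,\Lambda\Theta,\tau_{t-1},p_t),
\]
and let $Z=\{z^{(t)}:t\in I\}$. The answers $a_t$ with $t\in I$ are distinct, so $|Z|=|I|$. We compare two bounds on $|Z|-h_Z(e)$.

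First, $\td(\omega\mid\Lambda,\Lambda\Theta)\geq\dim P_e+(m-b)N$. The equations $F(z^{(t)})=a_t$ and (T2) give $\td(\omega\mid\tau_q,\Theta)\leq\dim P_e-h_Z(e)$. Since the output is $\Theta$, Lemma~\ref{count} with $\xi=\Lambda\Theta$ yields
\begin{equation}\label{manyrel}
|Z|-h_Z(e)\geq(m-b)N\geq mN/2 .
\end{equation}

Second, we claim that $h_Y(e+2)=|Y|$ for every sheet $Y\subseteq Z$. Let $r_0,\ldots,r_m$ be as in~(\ref{sheet}), and let $t\in I$ with $z^{(t)}\in Y$. By (T3) there is a derivation $D$ which kills $L_t$ and satisfies $Da_t=1$. For all $s\leq t$ it kills
\[
\Lambda z^{(s)}=\Lambda y^{(s)}+\Lambda\Theta\,v^{(s)} .
\]
If $z=z^{(s)}$ belongs to $Y$ and $s\leq t$, applying $D$ to~(\ref{sheet}) therefore gives
\begin{equation}\label{velocity}
r_0(\Lambda z)\,Dz_j=r_j^D(\Lambda z)-r_0^D(\Lambda z)\,z_j .
\end{equation}
Consider the polynomial
\[
H_t(z)=r_0(\Lambda z)F^D(z)+\sum_{j=1}^m\partial_jF(z)\bigl(r_j^D(\Lambda z)-r_0^D(\Lambda z)\,z_j\bigr).
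\]
It has degree at most $e+2$. By~(\ref{chain}) and~(\ref{velocity}), for $s\leq t$ and $z^{(s)}\in Y$ we have
\[
H_t(z^{(s)})=r_0(\Lambda z^{(s)})\,Da_s .
\]
This is zero for $s<t$ and nonzero for $s=t$. The restrictions to $Y$ of the polynomials $H_t$ thus form a triangular family of $|Y|$ functions, and the claim follows.

The matrix $\Lambda$ is generic for $Z$, and $|Z|\leq q\leq em^3/400$. By the claim, inequality~(\ref{up}) of Proposition~\ref{decomp} becomes
\[
|Z|-h_Z(e)\leq4u|Z|/e<mN/100 .
\]
This contradicts~(\ref{manyrel}).
\end{proof}

\begin{remark}\label{logneeded}
The denominator $u$ in Theorem~\ref{hiddenth} cannot be replaced by a constant. Take $e\geq2$, $m=\binom{2e-1}{e}$ and $N=m^2$, so that $e$ is of order $\log m$. Let $V$ be the span of the first $e$ coordinate vectors of the $y$-space. The polynomials of degree less than $e$ on $V$ form a space of dimension $m$. For almost every $F$ the restrictions $\partial_jF|_V$ are a basis of this space: the first $e$ are independent and the others can be prescribed freely. Interpolating $\varphi$ on the span of $V$ and one more coordinate vector takes at most $\binom{2e+1}{e}<4m$ calls. With $4m(m+N)\leq8mN$ calls we therefore know all partial derivatives of $\varphi$ on $V$, and they determine $\Theta$.
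\end{remark}

\section{Computing the Lie algebra}\label{liesection}

We identify a matrix with the corresponding differential operator in~(\ref{liedef}). Suppose that the $n$ variables include $x_0$, $w=(w_1,\ldots,w_m)$ and $y=(y_1,\ldots,y_m)$. Let $\nu(w)$ be the vector of the $N=\binom{m+1}{2}$ quadratic monomials in $w$. An $m\times N$ matrix $\Theta$ defines a quadratic map
\[
Q(w)=(Q_1(w),\ldots,Q_m(w))=\Theta\,\nu(w).
\]

\begin{lemma}\label{readoff}
Let $f$ be a polynomial in the $m$ quadrics $x_0y_j+Q_j(w)$ and in the variables other than $w$ and $y$. Assume that the derivatives $\partial f/\partial y_j$ are linearly independent over $K[w]$. Then $\Theta$ can be obtained from any basis of $\lie_f$ by solving linear systems.
\end{lemma}
\begin{proof}
For $k=1,\ldots,m$ the operator
\[
X_k=x_0\frac{\partial}{\partial w_k}-\sum_{j=1}^m\frac{\partial Q_j}{\partial w_k}\,\frac{\partial}{\partial y_j}
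\]
has linear coefficients. It kills the $m$ quadrics and the variables other than $w$ and $y$, so it belongs to $\lie_f$. By the independence assumption, it is the only element of $\lie_f$ of the form $x_0\,\partial/\partial w_k-\sum_jl_j(w)\,\partial/\partial y_j$ with linear forms $l_j$. Hence $X_k$ can be found from a basis by solving a linear system. The operators $X_1,\ldots,X_m$ display all the coefficients of $Q$.
\end{proof}

\subsection{Small degree}

We begin with a bound which does not grow with $d$, but which holds for a stronger black box.

\begin{proposition}\label{cubic}
Let $n\geq7$ and $d\geq3$. A Borel or algebraic algorithm which computes a basis of $\lie_f$ for all homogeneous $f$ of degree $d$ in $n$ variables makes $\Omega(n^3)$ calls. It makes $\Omega(n^2)$ calls even if each call also returns the gradient of $f$.
\end{proposition}
\begin{proof}
Let $m=\lfloor(n-1)/3\rfloor$, and use $m$ further variables $s_j$ to define
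\[
f=x_0^{d-3}\sum_{j=1}^m s_j\bigl(x_0y_j+Q_j(w)\bigr).
\]
Since $\partial f/\partial y_j=x_0^{d-2}s_j$, Lemma~\ref{readoff} turns the algorithm into one which outputs $\omega=\Theta$. By Lemmas~\ref{transfer} and~\ref{count} it makes at least $mN=\Omega(n^3)$ calls. The same argument applies to a black box which takes a point and a direction and returns the directional derivative of $f$. With $n$ calls to this black box we obtain a gradient, and also the value of $f$ by Euler's identity.
\end{proof}

The white box variant of~\cite[Appendix~A.1]{KR} evaluates $n^2$ gradients. Proposition~\ref{cubic} shows that this is optimal up to a constant factor, already for cubics, among algorithms which use the circuit only to evaluate $f$ and its gradient.

\subsection{General case}

To gain the factor $d$ we pass the quadrics through an unknown polynomial. Let $m=\lfloor(n-1)/2\rfloor$ and $e=\lfloor(d-1)/2\rfloor$. For $F$ of degree at most $e$, define
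\begin{equation}\label{hard}
f(x_0,w,y)=x_0^d\,F\!\left(\frac{x_0y+Q(w)}{x_0^2}\right).
\end{equation}
Since $2e<d$, this is a homogeneous polynomial of degree $d$ which is divisible by $x_0$. One variable is unused if $n$ is even.

\begin{theorem}\label{main}
Let $n\geq7$ and $d\geq3$. Consider a Borel or algebraic algorithm which computes a basis of $\lie_f$ for all homogeneous $f$ of degree $d$ in $n$ variables.
\begin{itemize}
\item[(i)] It makes $\Omega(n^3+dn^3/\log n)$ calls, with an absolute implied constant.
\item[(ii)] If $d\geq n^{\epsilon}$ it makes $\Omega(dn^3)$ calls, with an implied constant depending only on $\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume first that $e\geq2$, and run the algorithm on~(\ref{hard}). A call to $f$ can be simulated with at most one call to the polynomial $\varphi$ of~(\ref{ridge}). Indeed, $f$ vanishes if $x_0=0$, and otherwise
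\[
f(x_0,w,y)=x_0^d\,\varphi\bigl(y/x_0,\ \nu(w)/x_0^2\bigr).
\]
For $F$ in a dense open set the derivatives $\partial_jF$ are linearly independent over $K$. The $\partial f/\partial y_j$ are then linearly independent over $K[w]$, as we see by substituting $x_0=1$ and $y=z-Q(w)$. By Lemma~\ref{readoff} we obtain an algorithm which outputs $\Theta$ with probability at least $2/3$ for such $F$. Since $N\leq m^2$, Theorem~\ref{hiddenth} and Lemma~\ref{transfer} show that the number of calls is at least
\[
\frac{emN}{400u}=\Omega\Bigl(\frac{dn^3}{u}\Bigr).
\]

If $e\geq u_0$ then $u=O(\log n)$ by Lemma~\ref{usize}. If $e<u_0$ then $d=O(\log n)$. Together with Proposition~\ref{cubic} this proves (i) in both cases.

If $d\geq n^{\epsilon}$ and $n$ is large, then $e\geq m^{\epsilon/2}$ and $u$ is bounded by Lemma~\ref{usize}. This proves (ii) for large $n$. For bounded $n$ it follows from (i).
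\end{proof}

We do not know whether the factor $\log n$ in (i) can be removed. Remark~\ref{logneeded} shows that this cannot be done by improving Theorem~\ref{hiddenth}.

\section{Deciding the existence of a symmetry}\label{decisionsection}

We now take $N=1$ in~(\ref{ridge}), so that $\varphi(y,v)=F(y+v\theta)$ with $\theta\in K^m$ and $v\in K$. Theorem~\ref{hiddenth} gives only $\Omega(em/u)$ calls for finding $\theta$. We show that $\Omega(em^2/u)$ calls are needed even to notice that $\varphi$ is constant in some direction. Throughout Sections~\ref{exposedsec} and~\ref{indepsec} we assume that $m\geq4$ and $e\geq400u$.

\subsection{Derivatives determined by a finite set}\label{exposedsec}

For a finite set $Z\subseteq\cc^m$, let $E_Z\subseteq P_e^*$ be the span of the evaluations at its points. We denote by $\partial_w$ the derivative in the direction $w\in\cc^m$. For $w\neq0$ it maps $P_j$ onto $P_{j-1}$. Hence $w\mapsto\phi\circ\partial_w$ is injective for any nonzero $\phi\in P_{j-1}^*$.

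A functional $\phi\in P_{e-1}^*$ is \emph{exposed} by $Z$ if the space
\[
T_\phi=\{w\in\cc^m:\ \phi\circ\partial_w\in E_Z\}
\]
has dimension at least $3m/4$. For instance, the evaluation at a point is exposed if the values of a polynomial on $Z$ determine its gradient at that point.

\begin{lemma}\label{exposed}
If $|Z|<em^2/(400u)$, the functionals exposed by $Z$ span a space of dimension less than $m/25$.
\end{lemma}
\begin{proof}
Suppose that $\phi_1,\ldots,\phi_s$ are exposed and linearly independent, where $s=\lceil m/25\rceil\leq b$. The $(e-1)$-th powers of affine functions span $P_{e-1}$, so the $\phi_i$ remain independent on the span of some $s$ of these powers. There is therefore a $b\times m$ matrix $\Lambda$ such that the $\phi_i$ are independent on the polynomials $G(\Lambda z)$ with $\deg G\leq e-1$. This is a Zariski open condition, so we may take $\Lambda$ generic for $Z$.

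Let $B$ be the space of polynomials $G(\Lambda z)$ with $\deg G\leq e$. Let $A$ be the span of $B$ and of the polynomials $z_jG(\Lambda z)$ with $\deg G\leq e-1$. On a sheet $Y$, multiplication by $r_0(\Lambda z)$ embeds $A|_Y$ in the space of functions given by polynomials of degree at most $e+2$ in $\Lambda z$. Thus $\dim A|_Y\leq h_{\Lambda Y}(e+2)$, and~(\ref{down}) gives
\begin{equation}\label{smallquot}
\dim A|_Z-\dim B|_Z\leq4u|Z|/e<m^2/100 .
\end{equation}

Now choose vectors $w_i\in T_{\phi_i}\cap\ker\Lambda$. The functional $\sum_i\phi_i\circ\partial_{w_i}$ lies in $E_Z$ and vanishes on $B$, so it defines a functional on $A|_Z/B|_Z$. Its value on $z_jG(\Lambda z)$ is $\sum_i(w_i)_j\,\phi_i(G(\Lambda z))$. By the choice of $\Lambda$, it vanishes on $A$ only if all the $w_i$ are zero. Each space $T_{\phi_i}\cap\ker\Lambda$ has dimension at least $m/4$. The left side of~(\ref{smallquot}) is therefore at least $sm/4\geq m^2/100$, a contradiction.
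\end{proof}

\subsection{Independence of the answers}\label{indepsec}

\begin{proposition}\label{indep}
Let $\omega=(F,\theta)$ have algebraically independent entries, and let $q<em^2/(400u)$. Consider queries $p_t=(y^{(t)},v_t)$ and answers $a_t=\varphi(p_t)$ for $1\leq t\leq q$. Assume that:
\begin{itemize}
\item[(i)] the coordinates of $p_t$ belong to $\qq(a_1,\ldots,a_{t-1})$;
\item[(ii)] the evaluations at $p_1,\ldots,p_q$ are linearly independent on the polynomials of degree at most $e$ in $(y,v)$.
\end{itemize}
Then $a_1,\ldots,a_q$ are algebraically independent over $\qq$.
\end{proposition}
\begin{proof}
Let $z^{(t)}=y^{(t)}+v_t\theta$, $Z_t=\{z^{(1)},\ldots,z^{(t)}\}$ and $E_t=E_{Z_t}$. For $c\in\cc^t$ and $0\leq l\leq e$, define $\phi_{c,l}\in P_{e-l}^*$ by
\[
\phi_{c,l}(G)=\sum_{s=1}^tc_s\,v_s^l\,G(z^{(s)}).
\]
The space $R_t=\{c\in\cc^t:\phi_{c,0}=0\}$ has dimension $t-\dim E_t$. We proceed in four steps.

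\medskip\noindent\emph{Step 1: what is known at time $t$.}
By (i) the entries of $\tau_t$ lie in $\qq(\omega)$, so $\td(\tau_t\mid\theta)+\td(F\mid\theta,\tau_t)=\dim P_e$. The first term is at most $\dim E_t$, because $a_s\in\qq(\theta,\tau_{s-1})$ whenever $E_s=E_{s-1}$. The second is at most $\dim P_e-\dim E_t$ by (T2). Both bounds are therefore equalities. Since $\td(\tau_t)\leq t$, we obtain
\begin{equation}\label{known}
\td(F\mid\theta,\tau_t)=\dim P_e-\dim E_t,\qquad \td(\theta\mid\tau_t)\geq m-\dim R_t .
\end{equation}

\medskip\noindent\emph{Step 2: if $\phi\neq0$ is exposed by $Z_q$, then $\phi(\partial_jF)\neq0$ for some $j$.}
Let $t$ be the first time at which $\phi$ is exposed by $Z_t$. The dimension of $T_\phi$ starts at $0$ and grows by at most $1$ with each point, so at time $t$ it equals $\lceil3m/4\rceil$. Hence $E_t$ and the functionals $\phi\circ\partial_j$ together span a space of dimension $\dim E_t+\lfloor m/4\rfloor$. If $\phi(\partial_jF)=0$ for all $j$, then (T2) gives
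\[
\td(F\mid\theta,\tau_t,\phi)\leq\dim P_e-\dim E_t-\lfloor m/4\rfloor .
\]
The span of the functionals exposed by $Z_t$ is stable under all automorphisms of $\cc$ which fix $\theta$ and $\tau_t$. It therefore has a basis defined over $\qq(\theta,\tau_t)$, and Lemma~\ref{exposed} gives $\td(\phi\mid\theta,\tau_t)<m/25\leq\lfloor m/4\rfloor$. Adding these two bounds contradicts~(\ref{known}).

\medskip\noindent\emph{Step 3: the map $c\mapsto\phi_{c,1}$ is injective on $R_t$, and its values are exposed by $Z_t$.}
We argue by induction on $t$, the case $t=0$ being trivial. The statement for $t-1$ and Lemma~\ref{exposed} give $\dim R_{t-1}<m/25$. Let $D$ range over the derivations which kill $\tau_{t-1}$. By (T3) and~(\ref{known}), the vectors $D\theta$ form a space $T$ of dimension at least $24m/25$.

By (i) these derivations kill $p_1,\ldots,p_t$, so $Dz^{(s)}=v_sD\theta$ for $s\leq t$. Suppose that $\phi_{c,l}=0$ with $l<e$. Applying $D$ to the equations $\phi_{c,l}(G)=0$, where $G$ is a monomial, gives
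\begin{equation}\label{lower}
\phi_{Dc,l}=-\phi_{c,l+1}\circ\partial_{D\theta}.
\end{equation}
For $c\in R_t$ and $l=0$ this shows that $\phi_{c,1}\circ\partial_w\in E_t$ for all $w\in T$. So $\phi_{c,1}$ is exposed.

Define the \emph{order} of a nonzero $c\in\cc^t$ as the least $l$ such that $\phi_{c,l}\neq0$. It exists by (ii), since the polynomials $v^lG(y+v\theta)$ with $G\in P_{e-l}$ span all polynomials of degree at most $e$. Injectivity means that no vector has order $2$ or more. By~(\ref{lower}), if $c$ has order $l\geq2$ and $D\theta\neq0$ then $Dc$ has order $l-1$. It is thus enough to exclude order $2$. If $c$ has order $2$, then $Dc\in R_t$ for every $D$, so all the functionals $\phi_{Dc,1}=-\phi_{c,2}\circ\partial_{D\theta}$ are exposed. They form a space of dimension $\dim T$, in contradiction with Lemma~\ref{exposed}.

\medskip\noindent\emph{Step 4: conclusion.}
By~(\ref{chain}), a derivation $D$ which kills $\tau_q$ satisfies
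\[
F^D(z^{(s)})+v_s\,\partial_{D\theta}F(z^{(s)})=0\qquad(1\leq s\leq q).
\]
These are $q$ linear equations in $D\omega=(F^D,D\theta)$. A linear relation between them is a vector $c\in R_q$ such that $\phi_{c,1}(\partial_jF)=0$ for all $j$. By Steps 2 and 3 this forces $c=0$. Hence $\td(\omega\mid\tau_q)\leq\td(\omega)-q$ by (T3), and so $\td(\tau_q)\geq q$. Finally, $\qq(\tau_q)=\qq(a_1,\ldots,a_q)$ by~(i).
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{decision}
Fix $\epsilon>0$, let $n$ be large enough and let $d\geq n^{\epsilon}$. An algebraic algorithm which decides whether a homogeneous polynomial $f$ of degree $d$ in $n$ variables has fewer than $n$ essential variables makes $\Omega(dn^2)$ calls. So does an algebraic algorithm which decides whether $\lie_f=0$.
\end{theorem}
\begin{proof}
Let $m=n-2$ and $e=d-1$. By Lemma~\ref{usize}, $u$ is bounded and $e\geq400u$ for large $n$. Suppose that the algorithm makes fewer than $em^2/(400u)$ calls.

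To a polynomial $\psi(y,v)$ of degree at most $e$ we associate $f_\psi=x_0^d\,\psi(y/x_0,v/x_0)$. A call to $f_\psi$ costs at most one call to $\psi$, so we may view the algorithm as running on $\psi$. We may also assume that its queries satisfy condition (ii) of Proposition~\ref{indep}. Indeed, it can detect a linearly dependent query and compute the answer without making the call.

Fix a real tuple $(F,\theta)$ with algebraically independent entries, and run each tree on $\varphi=F(y+v\theta)$. By Proposition~\ref{indep} the answers are algebraically independent. Each quantity on the path is a rational function of the answers with rational coefficients, so it is either identically zero as a function of the answers or nonzero on this run. It follows by induction along the path that every $\psi$ close enough to $\varphi$ follows the same path. The distribution of the output is therefore constant on a neighborhood $U$ of $\varphi$ in the space of \emph{all} real polynomials of degree at most $e$. We exhibit two rational points of $U$ with opposite correct outputs.

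The first is $\psi=F'(y+v\theta')$, where $(F',\theta')$ is rational and close to $(F,\theta)$. Then $f_\psi$ is killed by $\partial/\partial v-\sum_j\theta'_j\,\partial/\partial y_j$. It has fewer than $n$ essential variables, and its Lie algebra contains $x_0$ times this operator.

The second is a rational $\psi\in U$ such that $f_\psi=x_0g$, where $g$ defines a smooth hypersurface of degree $e$. Let $X$ be in the Lie algebra of $x_0g$. Since $x_0$ does not divide $g$, the equation $x_0X(g)+gX(x_0)=0$ gives $X(x_0)=\lambda x_0$ and $X(g)=-\lambda g$ for some constant $\lambda$. Hence $X+(\lambda/e)\,\mathrm{Id}\in\lie_g$ by Euler's identity. The partial derivatives of $g$ form a regular sequence of degree $e-1\geq2$, so they satisfy no nontrivial relation with linear coefficients. Thus $X=-(\lambda/e)\,\mathrm{Id}$, and $X(x_0)=\lambda x_0$ forces $X=0$. The Lie algebra of $f_\psi$ is zero, and in particular $f_\psi$ has $n$ essential variables.
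\end{proof}

\appendix

\section{Appendix: Almost all runs are tame}

We prove Lemma~\ref{astame}. A set is \emph{$\delta$-null} if its Hausdorff measure of dimension $\delta$ is zero when $K=\rr$, or of dimension $2\delta$ when $K=\cc$. Dimensions of algebraic sets are taken over $K$. For the standard facts used in the real case we refer to~\cite{BCR}.

We prove the following stronger statement by induction on $q$. Let $L\subseteq K$ be a countable field, and let $X\subseteq K^M$ be an algebraic set of dimension at most $\delta$ defined by equations over $L$. Then, for a deterministic Borel algorithm with $q$ calls, the equalities~(\ref{tame}) with $\qq$ replaced by $L$ hold for all $\omega\in X$ outside a $\delta$-null set.

The set where they fail is Borel, since a condition on transcendence degrees over $L$ is a countable Boolean combination of polynomial equations.

The first query $p_1$ (the output, if $q=0$) is a constant. Every point of $X$ has transcendence degree at most $\delta$ over $L$. The points of transcendence degree less than $\delta$ over the countable field $L(p_1)$ lie in countably many algebraic sets of dimension less than $\delta$. Outside a $\delta$-null set, both sides of the equality for $t=1$ are therefore equal to $\delta$. This settles the case $q=0$.

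For $q\geq1$, consider the polynomial $\alpha(\omega)=\Phi(\omega,p_1)$. The fiber $X_a=X\cap\alpha^{-1}(a)$ is defined over $L(p_1,a)$. On this fiber the rest of the algorithm is a Borel algorithm with $q-1$ calls, and its equalities over $L(p_1,a)$ are the original ones for $t\geq2$. Let $W$ be the set of points of $X$ where one of these fails.

A fiber of dimension $\delta$ contains an irreducible component of $X$, so there are finitely many such fibers. By induction $W$ meets each of them in a $\delta$-null set. If $\delta=0$ there is no other nonempty fiber. Otherwise, again by induction, $W$ meets each of the other fibers in a $(\delta-1)$-null set. Remove from $X$ the fibers of dimension $\delta$. Outside a further set of dimension less than $\delta$, what remains is a manifold of dimension $\delta$ on which $\alpha$ is a submersion, because $\alpha$ has finitely many critical values on the smooth part. Locally $\alpha$ is then a coordinate, and Fubini's theorem shows that $W$ is $\delta$-null.

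Lemma~\ref{astame} is the case $L=\qq$ and $X=K^M$, since almost every $\omega$ has algebraically independent entries.\qed

\end{document}
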